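# Shortening the Optimal Mean Estimator of a Stationary Graph Process: A Sharp Worst-Case Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal unbiased filter for estimating the mean of a stationary graph signal is the ideal low-pass filter, which can be realized with $N$ taps on a graph with $N$ nodes. For white signals in time, omitting $k$ taps multiplies the mean squared error (MSE) by only $N/(N-k)$. This paper shows that on a connected unweighted graph the factor can be $(1-o(1))(k+1)$, even when the remaining taps are optimized for the graph. This is the largest possible factor, and it occurs for all $k$ up to $\frac12N\log\log N/\log N$. More generally, the worst excess MSE per node of the best filter with $L$ taps, over graphs with at most $N$ nodes, is asymptotic to
$$\min\Big\{1-\frac LN,\ \Big(1-\frac{L}{2N}\Big)\frac{\log\log L}{\log L}\Big\},$$
uniformly in $N>L$ as $L\to\infty$. The upper bound follows from an inequality for the product of the gaps between the largest eigenvalue and the others. The lower bound is attained by comb-shaped graphs whose diameter is much smaller than the filter length.

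**Index Terms.** Graph signal processing, ergodicity, optimal estimators, graph filters, filter length.

## I. Introduction

Ergodicity allows the mean of a process to be estimated from one realization. For wide sense stationary (WSS) graph signals [2], [3], Gama and Ribeiro [1] developed this idea by diffusing the realization through the graph. They proved a weak law of large numbers under spectral conditions. For general graphs, they showed that the unbiased $N$-tap filter with least MSE is the ideal low-pass filter.

Every tap after the first costs a round of communication, so it is natural to ask how many of the $N$ taps are needed. Time signals suggest a forgiving answer, since averaging half of the samples of a white signal only doubles the MSE. The goal of this paper is to determine the corresponding trade-off for the worst graph. We find that a single missing tap can essentially double the MSE. With 99% of the taps, the MSE per node can still be of order $\log\log N/\log N$ instead of $1/N$.

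Exact implementation of such projections is governed by the number of distinct eigenvalues [4], [5], but that number does not quantify the error of a shorter filter. On a given graph the best short filter is an orthogonal polynomial. Berthier, Bach and Gaillard [6] use this fact to obtain rates on graphs of given spectral dimension, and Kuijlaars [7] studies which eigenvalues are resolved by polynomials of degree proportional to $N$. Both take the spectral distribution as given. Our problem requires finding out how unfavorable the spectrum of an unweighted graph can be.

The closest results on that subject limit the number of eigenvalues near the largest one [8], [9, Thm. 2.1]. Together with a trace bound and a Chebyshev filter, they give the order $\log\log L/\log L$ of our upper bound, though not its dependence on $L/N$. In the other direction, cliques connected by long paths are known to produce eigenvalue clusters [10] and the smallest spectral gaps [11]. We borrow this device. A cluster alone does not give a lower bound, because a filter designed for the graph can place zeros inside it. Most of our work consists of building the rest of the spectrum so that this is impossible.

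We first define the excess error of a short filter (Sec. II) and state its worst-case value (Thm. 1). The upper bound rests on a gap product inequality (Sec. III-A). We then construct comb graphs (Sec. III-B) and show that they attain it (Sec. III-C). As a consequence, we obtain the exact number of taps needed to come within a fixed factor of the ideal MSE (Cor. 1). Concluding remarks follow (Sec. IV).

## II. Mean Estimation with Short Filters

Graphs are connected, simple and undirected unless stated otherwise. The shift operator of a graph $G$ with $|G|=N$ nodes is its adjacency matrix $A$. It has eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_N$, orthonormal eigenvectors $v_1,\dots,v_N$ and characteristic polynomial $\chi_G$.

As in [1], a signal $x$ is WSS if its mean is $\mu v_1$ and its covariance is $\sum_nq_nv_nv_n^{\mathsf T}$. A filter with $L$ taps is a matrix $h(A)$, where $h$ is a real polynomial of degree less than $L$. The estimator $h(A)x$ is unbiased for every $\mu$ exactly when $h(\lambda_1)=1$, and then
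$$\mathbb E\|h(A)x-\mu v_1\|^2=q_1+\sum_{n\ge2}q_nh(\lambda_n)^2. \tag{1}$$
The ideal filter leaves only $q_1$. Among power spectral densities bounded by one, (1) is largest for white signals, for which all $q_n=1$.

**Definition 1 (Excess error).** The excess error of $G$ with $L$ taps, and its worst value per node, are
$$\mathcal E(G,L)=\min_{\deg h<L,\ h(\lambda_1)=1}\ \sum_{n\ge2}h(\lambda_n)^2,\qquad W(N,L)=\max_{|G|\le N}\frac{\mathcal E(G,L)}{|G|}.$$

Thus $1+\mathcal E(G,L)$ is the ratio of the best $L$-tap MSE to the ideal MSE for a white signal. The filter is chosen with full knowledge of $G$, and $\mathcal E(G,L)=0$ when $L\ge|G|$.

## III. Worst-Case Error of Short Filters

Write $\rho(L)=\log\log L/\log L$ and
$$\Phi(N,L)=\min\Big\{1-\frac LN,\ \Big(1-\frac L{2N}\Big)\rho(L)\Big\}.$$

**Theorem 1 (Worst-case law).**

(i) As $L\to\infty$, uniformly in $N>L$,
$$W(N,L)=(1+o(1))\,\Phi(N,L).$$
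If $L/N$ is bounded away from zero, graphs with exactly $N$ nodes attain this asymptotic value.

(ii) As $N\to\infty$, uniformly in $1\le k<N^{0.45}$,
$$\max_{|G|=N}\mathcal E(G,N-k)=k-o(1).$$

Thm. 1 describes a long plateau followed by a steep drop. For $L=\tau N$, the error decreases by a factor of only two as $\tau$ runs through $(0,1)$. The rest of the improvement comes from the last $\frac12N\rho(N)$ taps.

### A. Filters for Arbitrary Graphs

Let $\theta_n=1-\lambda_n/\lambda_1$, which lies in $(0,2]$ for $n\ge2$, and let $\mathsf M=\prod_n\max(1,|\lambda_n|)$.

**Lemma 1 (Gap product).** Every graph with $N\ge2$ nodes satisfies
$$\prod_{n\ge2}\theta_n\ge(2\lambda_1)^{-2N}\,\mathsf M.$$

*Proof.* See Appendix A. ∎

The lemma yields a dichotomy. If few gaps are tiny, a Chebyshev filter works. If many are tiny, the remaining gaps have a large product, and this makes it safe to cancel eigenvalues individually.

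**Proposition 1.** If $|G|=N>L$, then $\mathcal E(G,L)\le N-L$. Moreover, uniformly in $G$ as $L\to\infty$,
$$\mathcal E(G,L)\le(1+o(1))(N-L/2)\rho(L).$$

*Proof.* See Appendix A. ∎

### B. Comb Graphs

Fix $0<\epsilon<1/100$, suppose $\epsilon N\le L<N$, and put $k=N-L$. Limits refer to $N\to\infty$ and are uniform in $L$. Constants $c,C$ and implied constants may depend on $\epsilon$. There are two cases:

- **Case A:** $k<N^{0.45}$. Set $b=\lceil N^{0.53}\rceil$.
- **Case B:** $k\ge N^{0.45}$. Set $b=\lceil\max\{1/\rho(N),(N/k)^{2/3}\}\rceil$, so that $b\le N^{0.37}$.

In both cases set
$$s=\lceil\log b\rceil,\quad a=\lceil b/s\rceil,\quad p=\lceil\epsilon b\rceil,\quad \ell=\lceil(1+5\epsilon)b\rceil,\quad K=\lceil1/\epsilon\rceil.$$
Then $s,a\to\infty$, both are $o(b)$, and
$$N\le a^{(1+o(1))b}. \tag{2}$$
We write $x\approx y$ when $a^{-C}\le x/y\le a^C$.

**Arms.** Take a path with nodes $1,\dots,2a$ and an extra node $w_0$. Join $w_0$ and the $a$ odd nodes into a clique. An *arm of length $d$* is obtained by appending a path $w_0w_1\cdots w_d$ and possibly some *ears*. An ear at position $i$ is a new node adjacent to $w_i$ and $w_{i+1}$. The node $w_d$ is the *tip*.

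We use the ear positions
$$e_1=p-s,\quad e_2=2p-s,\quad e_3=3p,\quad f_j=\lceil(1+4\epsilon)b\rceil+js\quad(0\le j\le K),$$
each possibly increased by one, as specified in the proof of Lemma 2. Our arms are the following.

| Arm | Length | Ears |
|---|---|---|
| $F_1$ | $p$ | none |
| $F_2$ | $2p$ | $e_1$ |
| $F_3$ | $e_3-1$ | $e_1,e_2$ |
| $S$ | $\ell$ | $e_1,e_2,e_3$ |
| $S_j$ | $\ell$ | $e_1,e_2,e_3,f_j$ |

Deleting the triangle at $e_3$ from $S$ leaves $F_3$ and a path $P$. We take an endpoint of $P$ as its tip.

**The comb.** The graph $G$ has a path as its *backbone*. Each backbone node is either bare or joined to the tip of its own *tooth*, which is an arm or a copy of $P$. From left to right, the backbone consists of these blocks:

1. $n_1$ nodes with tooth $F_1$;
2. a nonempty run of bare nodes;
3. $n_2$ nodes with tooth $F_2$;
4. the *unrolled block*, in which the pattern (bare, $F_3$, $P$) is repeated $n_3$ times;
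5. for each $j=1,\dots,K$, a block of $n_4$ nodes with tooth $S_j$;
6. $m$ nodes with tooth $S_0$.

Blocks 2–5 form the *middle*. In Case A take $m=k+1$ and $n_2=n_3=n_4=0$. In Case B take
$$m=\big\lfloor(1-10\epsilon)\min\{k,(N-L/2)\rho(N)\}\big\rfloor,$$
$$n_2=\lceil s^2N/b^2\rceil,\qquad n_3=\lceil s^2n_2/b\rceil+s,\qquad n_4=\lceil N/b^2\rceil.$$
Finally, take $n_1$ as large as possible, and use $O(b)$ nodes in block 2 to make $|G|=N$.

We check that the blocks fit. The middle has $o(N/b)$ teeth and $o(N)$ nodes. Including its teeth, block 6 has $(1+5\epsilon+o(1))bm$ nodes. This is at most $(1-5\epsilon+o(1))(N-L/2)$ if $b=\lceil1/\rho(N)\rceil$. Otherwise it is $o(N)$, because then $kb=o(N)$. At least $L/2+2\epsilon N$ nodes therefore remain for block 1, which uses $(1+o(1))p$ nodes per tooth. Hence
$$n_1=\Theta(N/b),\qquad m=O(N/b),\qquad 2pn_1\ge L+\epsilon N. \tag{3}$$
In Case B we have $k\ge\max\{Nb^{-3/2},N^{0.45}\}$, and so
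$$n_2+bn_3+n_4=O(s^4N/b^2+sb)=o(k). \tag{4}$$

The adjacency matrix of $G$, or of an arm, is a sum of all-ones blocks on the cliques and a matrix with absolute row sums at most $3$. By Weyl's inequality it has one *high* eigenvalue in $[a-2,a+4]$ for each arm. All its other eigenvalues are *low*, meaning that they lie in $[-3,3]$.

The idea of the construction is as follows. A filter that is bounded on the low eigenvalues can grow by about $a^L$ on its way to the high ones. Each tooth $F_1$ uses about $p$ nodes and cancels a factor of about $a^{2p}$, so $L/2$ nodes cancel all the growth. The other $N-L/2$ nodes can then supply eigenvalues that the filter cannot distinguish from $\lambda_1$, at about $1/\rho(N)$ nodes each. The middle blocks absorb the errors in this estimate.

For a tooth $F$, let $Q_F$ and $Q_F^-$ be the characteristic polynomials of $F$ and of $F$ without its tip. Put $g_F(z)=z-Q_F^-(z)/Q_F(z)$, which is strictly increasing between its poles. The high eigenvalue of an arm $F$ is denoted $z_F$.

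**Lemma 2 (Arms).** The ear positions can be chosen so that the following hold.

(i) For an arm $F$ of length $d$, there are $r_F\approx a^{-2d}$ and an interval $I_F\subset(z_F,z_F+r_F]$ that $g_F$ maps onto $[-2,2]$. On this interval $g_F'=(1+o(1))a^2/r_F$, so $|I_F|\approx a^{-2d}$. Moreover, $g_F(z)\ge4$ for all $z\ge a/2$ outside $[z_F,z_F+r_F]$.

(ii) For $t=1,2$ we have $z_{F_{t+1}}-z_{F_t}\approx z_S-z_{F_t}\approx a^{-2tp+2s}$. Also, $z_{S_j}-z_S\approx a^{-2f_j}$.

(iii) Every tooth satisfies $|Q_F|+|Q_F^-|\ge C^{-b}$ on $[-3,3]$.

*Proof.* See Appendix B. ∎

Identify an interval $I$ affinely with $[-1,1]$. We call a subset of $I$ an *$n$-net* if its image under $\arccos$ comes within $O(1/n)$ of every point of $[0,\pi]$.

**Lemma 3 (High eigenvalues).**

(i) $G$ has eigenvalues $x_1,\dots,x_{n_1}\in I_{F_1}$ with $\prod_{j\ne i}|x_i-x_j|\ge(c|I_{F_1}|)^{n_1-1}$ for every $i$.

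(ii) In Case B, the spectrum of $G$ contains an $n_2$-net of $I_{F_2}$. It also contains an $n_3$-net of an interval $I_*$ with right endpoint $z_S$ and length $|I_*|\approx a^{-6p}$.

(iii) For some $\eta\approx a^{-2\ell}$, the eigenvalues $\lambda_1,\dots,\lambda_m$ lie within $\eta$ of $z_{S_0}$, and $n_4$ eigenvalues lie within $\eta$ of each of $z_{S_1},\dots,z_{S_K}$.

*Proof.* See Appendix C. ∎

**Lemma 4 (Low eigenvalues).** In Case A, every low eigenvalue $y$ of $G$ satisfies
$$|\chi_G'(y)|\ge a^{-o(N)}. \tag{5}$$
In Case B, this holds with $O(bn_3)$ exceptions, counted with multiplicity.

*Proof.* See Appendix C. ∎

### C. The Worst-Case Law

The last tool transfers a bound on a polynomial from one scale to a smaller one.

**Lemma 5 (Change of scale).** Let a real polynomial $h$ satisfy $|h|\le B$ on an $n$-net of an interval $I$, where $B\ge1$. Suppose also that $|h|\le M$ on the complex disk of radius $R$ about the center of $I$. Let $r\ge|I|$, and assume that $n\to\infty$, $R/r\to\infty$ and $\log M=o(n\log(R/r))$. Then eventually
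$$|h(z)|\le5B(1+2\sqrt t)^{2n}\qquad\text{whenever }\operatorname{dist}(z,I)=t|I|\le r.$$

*Proof.* See Appendix D. ∎

*Proof of Thm. 1.* The upper bounds follow from Prop. 1, since $\Phi$ increases with $N$. For the lower bounds, first assume $L\ge\epsilon N$. Let $G$ be the comb and let $h$ attain $\mathcal E(G,L)$. Comparison with the constant filter gives
$$\sum_nh(\lambda_n)^2\le N. \tag{6}$$
We bound $h$ on successively smaller regions around $\lambda_1$.

*Step 1.* Let $Y$ consist of $\lambda_1,x_1,\dots,x_{n_1}$ and $L-n_1-1$ low eigenvalues that satisfy (5). In Case A these are all the low eigenvalues. In Case B there are enough of them by (4) and $m\le(1-10\epsilon)k$. They are simple by (5), so $|Y|=L$ and
$$h(z)=\sum_{y\in Y}h(y)\Lambda_y(z),\qquad \Lambda_y(z)=\prod_{x\in Y\setminus\{y\}}\frac{z-x}{y-x}.$$
Let $R_1=a^{-2p+3s}$ and $|z-z_{F_1}|\le R_1$. By Lemmas 2 and 3, the high points of $Y$ lie within $o(R_1)$ of $z_{F_1}$.

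Suppose $y$ is low. The numerator of $\Lambda_y(z)$ has modulus at most $(2a)^L(2R_1)^{n_1}$. The denominator is $\chi_G'(y)$ with some factors omitted. These have modulus at most $6$, apart from $O(N/b)$ factors of modulus at most $2a$. Thus (5) and (3) give
$$|\Lambda_y(z)|\le a^{L-2pn_1+o(N)}\le1.$$

Suppose $y$ is high. The factors with $x$ low contribute at most $(1+R_1)^N\le e^{n_1}$, because $R_1=o(1/b)$. The distance from $\lambda_1$ to $I_{F_1}$ exceeds $|I_{F_1}|$. By Lemma 3(i), the other factors therefore contribute at most $(CR_1/|I_{F_1}|)^{n_1}=a^{O(sn_1)}$. Using (6), we conclude that
$$|h(z)|\le a^{O(sN/b)}\qquad\text{for }|z-z_{F_1}|\le R_1. \tag{7}$$

In Case A we have $sN/b=o(b)$. Cauchy's estimate and Lemma 3(iii) then give
$$|h(\lambda_n)-1|\le a^{o(b)}\eta/R_1\le a^{-b}\qquad(n\le k+1).$$
Hence $\mathcal E(G,L)\ge k(1-a^{-b})^2=k-o(1)$, which proves (ii). Steps 2–4 concern Case B.

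*Step 2.* Apply Lemma 5 to $I_{F_2}$ with $B=\sqrt N$, $R=R_1/2$ and $r=R_2:=a^{-4p+3s}$. Its hypothesis follows from (7), since $n_2\log(R/r)\ge cs^2(N/b)\log a$. As $n_2\ge N^{1/4}$, we obtain $|h|\le a^{O(sn_2)}$ within distance $R_2$ of $I_{F_2}$.

*Step 3.* The interval $I_*$ lies within $o(R_2)$ of $I_{F_2}$. Apply Lemma 5 to it with $B=\sqrt N$, $R=R_2/2$ and $r=|I_*|$. This is allowed because $n_3\log(R/r)\ge cs^2n_2\log a$. Taking $t\le N^{-2}$ gives
$$|h(z)|\le C\sqrt N\qquad\text{for }|z-z_S|\le R_3:=|I_*|/N^2. \tag{8}$$
By (2), $R_3\ge a^{-(2+6\epsilon+o(1))b}$.

*Step 4.* Put $R_4=a^{-2f_0+s}=a^{-(2+8\epsilon+o(1))b}$. Let $T$ be the Taylor polynomial of $h$ at $z_S$ of degree $K-1$. By (8) and (2),
$$|h(z)-T(z)|\le C\sqrt N(R_4/R_3)^K\le1\qquad\text{for }|z-z_S|\le R_4.$$
By (6) and Lemma 3(iii), for each $j=1,\dots,K$ there is an eigenvalue within $\eta$ of $z_{S_j}$ at which $|h|\le\sqrt{N/n_4}\le b$. By Lemma 2(ii), these $K$ points lie in the disk and are at least $a^{-O(s)}R_4$ apart. Lagrange interpolation of $T$ at these points gives $|h|\le a^{O(s)}$ on the disk.

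The eigenvalues $\lambda_1,\dots,\lambda_m$ lie within $o(R_4)$ of its center, so Cauchy's estimate yields
$$|h(\lambda_n)-1|\le a^{O(s)}\eta/R_4=a^{-(2\epsilon+o(1))b}\qquad(n\le m).$$
Consequently $\mathcal E(G,L)\ge(1-o(1))(m-1)$.

In both cases we have shown that $\mathcal E(G,L)/N\ge(1-10\epsilon-o(1))\Phi(N,L)$. If $L<\epsilon N$, use the comb with $N'=\lfloor L/\epsilon\rfloor$ nodes instead. For large $L$ it satisfies $\Phi(N',L)\ge(1-\epsilon)\rho(L)\ge(1-\epsilon)\Phi(N,L)$. Since $\epsilon$ is arbitrary, (i) follows. ∎

**Corollary 1 (Number of taps).** Fix $t\ge0$ and let $N$ be sufficiently large. The least number of taps that achieves, on every $N$-node graph, a white-signal MSE within a factor $1+t$ of the ideal one is exactly $N-\lfloor t\rfloor$.

*Proof.* This number suffices by Prop. 1. With one tap fewer, Thm. 1(ii) gives a graph with excess error $\lfloor t\rfloor+1-o(1)>t$. ∎

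For comparison, unbiased taps $h_0,\dots,h_{L-1}$ on the directed cycle give a white-signal MSE of $N\sum_ih_i^2$, whose minimum is $N/L$. In time, therefore, $\lceil N/(1+t)\rceil$ taps suffice.

**Remark 1 (Diameter).** The comb has diameter $O(N/b+b)=o(L)$. If each node knows its entry of $v_1$, the ideal estimate $v_1v_1^{\mathsf T}x$ can be computed in $o(L)$ rounds by aggregating along a shortest-path tree. The loss in Thm. 1 comes from requiring all nodes to apply the same polynomial in the shift.

**Remark 2 (Weighted graphs).** If arbitrary nonnegative weights and self-loops are allowed, the supremum of $\mathcal E$ is $N-L$ for every $L$. Indeed, a weighted path can have any simple spectrum up to translation. Fix $L-1$ eigenvalues and let the others approach $\lambda_1$. By (6) the optimal filter has bounded coefficients, so it tends to one on the cluster. Thm. 1 identifies the range of $L$ in which unweighted graphs are equally unfavorable.

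## IV. Conclusions

We determined the worst-case cost of shortening the optimal mean estimator on connected, unweighted, undirected graphs, including the leading constant. For lengths proportional to $N$, the worst excess MSE per node is asymptotic to $(1-L/(2N))\log\log N/\log N$. It then falls linearly to zero over the last $\frac12N\log\log N/\log N$ taps. Guarantees of near-ideal performance for substantially shorter filters must therefore use more about the graph than its size and a moderate bound on its diameter. The results are asymptotic, and we have not determined the corresponding law for directed graphs with normal shifts.

## Appendix A. Arbitrary Graphs: Proof of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Order the nodes so that each $i\ge2$ has $d_i\ge1$ earlier neighbors. Let $B=\lambda_1I-A$, and let $B_i$ be its principal submatrix on $\{i,\dots,N\}$, with $\det B_{N+1}=1$. Proper principal submatrices of $B$ are positive definite. Since $\chi_G'(\lambda_1)$ is the sum of the principal minors of order $N-1$,
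$$\prod_{n\ge2}(\lambda_1-\lambda_n)\ge\det B_2=\prod_{i\ge2}\frac{\det B_i}{\det B_{i+1}}.$$
The $i$th ratio is the minimum of $u^{\mathsf T}Bu$ subject to $u(i)=1$ and $u(j)=0$ for $j<i$. With $v=v_1>0$, the standard ground-state identity (cf. [11, Lemma 2.1]) gives
$$u^{\mathsf T}Bu=\sum_{\text{edges }xy}v(x)v(y)\Big(\frac{u(x)}{v(x)}-\frac{u(y)}{v(y)}\Big)^2\ge\sum_{j<i,\ j\sim i}\frac{v(j)}{v(i)}\ge\frac{d_i}{\lambda_1}.$$
The last step uses $\lambda_1v(j)\ge v(i)$ for adjacent nodes. Thus $\prod_{n\ge2}\theta_n\ge\lambda_1^{-2N}\prod_{i\ge2}d_i$.

Now write $A=U+U^{\mathsf T}$ with $U$ strictly lower triangular. Weyl's inequality for singular values gives $\sigma_{2j}(A)\le\sigma_{2j-1}(A)\le2\sigma_j(U)$. Together with Hadamard's inequality, this yields
$$\mathsf M\le2^N\prod_j\max(1,\sigma_j(U))^2\le2^N\det(I+UU^{\mathsf T})\le2^N\prod_{i\ge2}(1+d_i)\le4^N\prod_{i\ge2}d_i.$$
Combining the two bounds proves the lemma. ∎

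*Proof of Proposition 1.* For a set $J\subset\{2,\dots,N\}$ of size $L-1$, put
$$h_J(z)=\prod_{j\in J}\frac{z-\lambda_j}{\lambda_1-\lambda_j}.$$
Then $0\le h_J(\lambda_n)\le1$ for $n<\min J$. Taking the last $L-1$ indices proves $\mathcal E\le N-L$.

If $\lambda_1\ge\log L$, use $h(z)=z/\lambda_1$. Since $\sum_n\lambda_n^2=\mathbf 1^{\mathsf T}A\mathbf 1\le N\lambda_1$, we get $\mathcal E\le N/\log L$, which suffices. Otherwise set
$$\delta=\Big(\frac{\log L}{L-1}\Big)^2,\qquad \nu=\Big\lceil\frac{(2N-L+1)\log\lambda_1+4N}{\log(1/\delta)}\Big\rceil\le(1+o(1))(N-L/2)\rho(L).$$
We may assume $\nu<N-L$.

Suppose $\theta_{\nu+1}>\delta$. Take the Chebyshev polynomial of degree $L-1$ for the interval $[-\lambda_1,(1-\delta)\lambda_1]$. Its value at $\lambda_1$ is at least $\frac12(1+\sqrt{2\delta})^{L-1}\ge L/2$. After normalization, its modulus is at most $2/L$ on the interval and at most one on the whole spectrum. Thus $\mathcal E\le\nu+4N/L^2$.

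Suppose instead that $\theta_{\nu+1}\le\delta$. Among the indices greater than $\nu+1$, let $J$ consist of the $L-1$ with largest $|\lambda_j|$. Lemma 1 gives
$$\prod_{j\in J}\theta_j\ge2^{-N}\delta^{-\nu}(2\lambda_1)^{-2N}\mathsf M.$$
For $n>\nu+1$ outside $J$, it follows that
$$|h_J(\lambda_n)|\le\prod_{j\in J}\frac{2|\lambda_j|}{\lambda_1\theta_j}\le16^N\lambda_1^{2N-L+1}\delta^\nu\le(16e^{-4})^N.$$
Each of the indices $2,\dots,\nu+1$ contributes at most one, so $\mathcal E\le\nu+1$. ∎

## Appendix B. Arms: Proof of Lemma 2

Let $u$ be the positive unit eigenvector of an arm $F$ for $z_F$. Nodes outside the clique have degree at most $3$, so $u$ is largest on the clique. Since $|F|\le a^2$, this gives $u(w_0)\approx1$.

The eigenvalue equation gives $u(w_{i+1})\ge u(w_i)/z_F$. Applied at the largest entry of $u$ beyond $w_i$, it also gives $u(w_{i+1})\le u(w_i)/(z_F-3)$. As $(1+O(1/a))^{2b}\approx1$, we obtain
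$$u(w_i)\approx a^{-i}. \tag{9}$$
The same estimate holds at an ear in position $i$.

(i) Put $r_F=u(w_d)^2$. The quotient $Q_F^-/Q_F$ is the diagonal resolvent entry at the tip. For $z\ge a/2$ we therefore have
$$g_F(z)=z-\frac{r_F}{z-z_F}-V(z),\qquad |V|,|V'|\le1.$$
This gives $g_F\ge4$ outside $[z_F,z_F+r_F]$. Inside that interval, $g_F$ increases from $-\infty$ past $2$. Where $|g_F|\le2$ we have $r_F/(z-z_F)=a+O(1)$, which gives the stated derivative.

(ii) Let $F$ be an induced subgraph of another arm $F'$, with corresponding eigenvectors $u,u'$. Extend $u$ by zero. Then
$$(z_{F'}-z_F)\langle u,u'\rangle=\sum_{x\in F,\ y\notin F,\ x\sim y}u(x)u'(y).$$
By (9), $\langle u,u'\rangle\approx1$. For each pair in (ii) the right side is $\approx a^{-2i}$, where $i$ is the position of the first ear of $F'$ that is absent from $F$.

(iii) We build the tooth one position at a time and track the pair $(Q,Q^-)$. By the location of their roots, these polynomials and their derivatives are bounded by $C^b$ on $[-4,4]$.

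*Length zero.* Let $f$ be the indicator of the odd nodes of the path $1,\dots,2a$, and let $H$ be the adjacency matrix of this path minus $\operatorname{diag}(f)$. Put $\beta(y)=\det(yI-H)$ and $\gamma(y)=f^{\mathsf T}\operatorname{adj}(yI-H)f$. Deleting $w_0$ leaves the adjacency matrix $H+ff^{\mathsf T}$, so
$$Q^-=\beta-\gamma,\qquad Q=yQ^--\gamma.$$
It suffices to prove $|\beta|+|\gamma|\ge C^{-a}$ on $[-3,3]$.

The $(1,2a)$ entry of $(yI-H)^{-1}$ is $1/\beta(y)$. Hence $|\beta(y)|\ge\operatorname{dist}(y,\operatorname{spec}H)$, and $|\beta'|\ge1$ at every root. At a root $y_0$ with unit eigenvector $\psi$, we have $\gamma(y_0)=\beta'(y_0)(f^{\mathsf T}\psi)^2$.

Eliminating the even nodes shows that the odd part of $\psi$ is an eigenvector of the odd block of the squared path adjacency matrix. Therefore
$$\psi(2i-1)=\psi(1)\frac{\sin((2i-1)\phi)}{\sin\phi},\qquad \phi=\frac{j\pi}{2a+1}\ \text{ for some }1\le j\le a.$$
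Summing over $i$ and using $a\phi=j\pi/2-\phi/2$, we obtain
$$|f^{\mathsf T}\psi|=|\psi(1)|\frac{\sin^2(a\phi)}{\sin^2\phi}\ge\frac{|\psi(1)|}4\ge C^{-a}.$$
The last inequality follows from the three-term recurrence for $\psi$. Since $\gamma$ is $C^a$-Lipschitz on $[-3,3]$, there is $C_1$ such that $|\gamma|\ge C_1^{-a}$ within $C_1^{-a}$ of every root of $\beta$. Elsewhere $|\beta|\ge C_1^{-a}$.

*A step without an ear* maps $(Q,Q^-)$ to $(yQ-Q^-,Q)$. This map has a bounded inverse, so it loses at most a constant factor. Starting from $(1,0)$, this also settles the tooth $P$.

*A step with an ear* maps $(Q,Q^-)$ to
$$\big((y+1)((y-1)Q-2Q^-),\ \ yQ-Q^-\big).$$
This map has determinant $(y+1)^2$. We place an ear only where $Q(-1)+Q^-(-1)\ne0$. If this sum vanishes, a step without an ear changes it to $-Q^-(-1)$, which is nonzero because $Q$ and $Q^-$ have no common root. Moving the ear by one position is therefore enough.

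The new second component is then a nonzero integer at $y=-1$. It has modulus at least $1/2$ for $|y+1|\le C^{-b}$. For other $y$, the determinant shows that the step loses at most a factor exponential in $b$. Each arm has at most four ears, so (iii) follows. ∎

## Appendix C. Spectrum of the Comb: Proof of Lemmas 3 and 4

Let $J(z)$ be the tridiagonal matrix indexed by the backbone, with off-diagonal entries $-1$. Its diagonal entry is $g_F(z)$ at a node with tooth $F$ and $z$ at a bare node. Away from the eigenvalues of the teeth, $J(z)$ is the Schur complement of the teeth in $zI-A$. In particular, an isolated block of $n$ backbone nodes with the same tooth $F$ has characteristic polynomial
$$\prod_{j=1}^n\Big(\big(z-2\cos\tfrac{j\pi}{n+1}\big)Q_F(z)-Q_F^-(z)\Big). \tag{10}$$
We also use interlacing: changing $O(1)$ edges changes the number of eigenvalues in any interval by $O(1)$.

*Proof of Lemma 3.* (i) For $z\in I_{F_1}$ write $g_{F_1}(z)=2\cos\phi$. By Lemma 2, all diagonal entries of $J(z)$ outside block 1 are at least $4$. Eliminating those nodes shows that, for $0<\phi<\pi$, $z$ is an eigenvalue when
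$$\sin((n_1+1)\phi)=\alpha(z)\sin(n_1\phi),$$
where $\alpha$ is continuous and $0<\alpha\le1/2$. For each $j=1,\dots,n_1$, a sign change gives a solution with $|(n_1+1)\phi-j\pi|\le\pi/4$. By Lemma 2(i), the corresponding eigenvalues satisfy $|x_i-x_j|\ge c|I_{F_1}|(i-j)^2/n_1^2$. Now multiply over $j\ne i$ and use $(i-1)!\,(n_1-i)!\ge(cn_1)^{n_1-1}$.

(ii) Suppose a bijection $\kappa$ of $[-1,1]$ has derivative in $[1/2,2]$. Then $1\pm\kappa(x)\ge(1\pm x)/2$, so $\phi\mapsto\arccos\kappa(\cos\phi)$ is $4$-Lipschitz. Such maps therefore preserve $n$-nets. The claim for $I_{F_2}$ now follows from Lemma 2(i), (10) and interlacing.

Next, cut out the unrolled block and close its backbone into a cycle. Fourier decomposition over the $n_3$ periods shows that $z\in I_{F_3}$ is an eigenvalue of this graph whenever
$$D(z):=g_{F_3}(z)\big(zg_P(z)-1\big)-g_P(z)-z=2\cos(2\pi j/n_3)$$
for some integer $j$. On $I_{F_3}$ we have $g_P=a+O(1)$ and $g_P'=O(1)$. Hence $D$ increases from below $-2$ to above $2$, with $D'=(1+o(1))a^4/r_{F_3}$.

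Let $I_*$ be the subinterval on which $|D|\le2$. Then $|I_*|\approx a^{-6p}$, and interlacing gives the required net. The same construction with one period is the arm $S$. Thus the right endpoint of $I_*$, where $D=2$, is a high eigenvalue of $S$ and must equal $z_S$.

(iii) Put $\eta=2\max_jr_{S_j}$ and let $z=z_{S_j}\pm\eta$. By Lemma 2, $z>z_S$ and all diagonal entries of $J(z)$ outside the unrolled block are at least $4$. We claim that $J(z)$ is positive definite. This is immediate in Case A.

In Case B, let $\psi_0,\psi_1,\psi_2$ be the entries of the positive eigenvector of $S$ at the ear $e_3$, at $w_{e_3}$ and at $w_{e_3+1}$. Both $(z_S+1)\psi_0$ and $(g_P(z_S)+1)\psi_2$ equal $\psi_0+\psi_1+\psi_2$, so $\psi_0/\psi_2\to1$. Define a vector $\psi$ on the backbone by repeating these three values on the unrolled block and using $\min(\psi_0,\psi_2)$ elsewhere.

On the unrolled block we have $J(z)\psi>J(z_S)\psi\ge0$ entrywise, because the diagonal entries there increase beyond $z_S$. Elsewhere $J(z)\psi>0$ because the diagonal entries are at least $4$. A symmetric matrix with nonpositive off-diagonal entries that maps a positive vector to a positive vector is positive definite. This proves the claim.

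By additivity of inertia under Schur complements, the number of eigenvalues of $G$ above $z$ equals the number of its arms with $z_F>z$. Comparing these counts at the points $z_{S_j}\pm\eta$ proves (iii). ∎

*Proof of Lemma 4.* A subpath $\pi$ of the backbone is the only path between its endpoints $i,j$. The path formula for the resolvent [12, Ch. 4] then reads $[(zI-A)^{-1}]_{ij}=\chi_{G-\pi}(z)/\chi_G(z)$. This entry has modulus at most $1/\operatorname{dist}(z,\operatorname{spec}A)$. Letting $z$ tend to an eigenvalue $y$ gives
$$|\chi_G'(y)|\ge|\chi_{G-\pi}(y)|. \tag{11}$$

Let $y$ be low, and start with $\pi$ equal to the middle of the backbone. Consider either end block, with tooth $F$.

- If $|Q_F(y)|\ge|Q_F^-(y)|/10$, extend $\pi$ through the block. Each of its teeth contributes a factor $Q_F(y)$ to $\chi_{G-\pi}(y)$.
- Otherwise leave the block intact. Each factor in (10) then has modulus at least $|Q_F^-(y)|/2$.

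By Lemma 2(iii), every such factor has modulus at least $C^{-b}$. There are $O(N/b)$ of them, so (11) gives
$$|\chi_G'(y)|\ge C^{-N}\prod_{\text{middle teeth }F}|Q_F(y)|. \tag{12}$$
In Case A the product is empty, and (5) follows because $a\to\infty$.

In Case B let $\omega=C_0^{-b}N^{-2}$, with $C_0$ a large constant. Call $y$ *exceptional* if it lies within $\omega$ of an eigenvalue of a middle tooth. If $y$ is not exceptional, then $|Q_F^-(y)/Q_F(y)|\le1/\omega$ for each middle tooth. Lemma 2(iii) and (2) then give $|Q_F(y)|\ge a^{-O(b)}$. There are $o(N/b)$ middle teeth, so (12) implies (5).

It remains to count the exceptional eigenvalues. There are $O(1)$ types of teeth, so these eigenvalues lie in a union of $O(b)$ windows of length $2\omega$. Cutting the backbone between consecutive blocks changes the number of eigenvalues in this union by $O(b)$. The bare and unrolled blocks have only $O(bn_3)$ eigenvalues in total.

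Every other block has a single type of tooth $F$. At any of its low eigenvalues $y$, (10) gives $|Q_F^-(y)|\le5|Q_F(y)|$, so $|Q_F(y)|\ge C^{-b}$. If $C_0$ is large, then within $2\omega$ of $y$ the function $g_F$ has no pole and varies by less than $N^{-2}$. Its derivative is positive, and the numbers $2\cos(j\pi/(n+1))$ are at least $N^{-2}$ apart. The block therefore has at most one low eigenvalue in each window, counted with multiplicity. The total number of exceptions is $O(bn_3)$. ∎

## Appendix D. Change of Scale: Proof of Lemma 5

Let the net have angular mesh at most $C/n$ with $C\ge1$, and put $d=\lfloor n/(2C)\rfloor$. Let $T$ be the Taylor polynomial of $h$ of degree $d$ at the center of $I$. Within distance $r$ of $I$, Cauchy's estimates give $|h-T|\le M(2r/R)^d\le1$ eventually. In particular, $|T|\le2B$ on the net.

Rescale $I$ to $[-1,1]$. Bernstein's inequality [13] gives $|\frac{\mathrm d}{\mathrm d\phi}T(\cos\phi)|\le d\max_I|T|$. Hence $\max_I|T|\le2B+\frac12\max_I|T|$, so $\max_I|T|\le4B$.

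Bernstein's growth inequality [13] states that $|T|\le(\alpha+\sqrt{\alpha^2-1})^d\max_I|T|$ inside the ellipse with foci $\pm1$ and semimajor axis $\alpha$. A point at distance $t|I|$ from $I$ lies in the ellipse with $\alpha=1+2t$, for which $\alpha+\sqrt{\alpha^2-1}\le(1+2\sqrt t)^2$. Adding the Taylor remainder proves the lemma. ∎
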